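# Trading Slack Variables for Constraints in Ordinal Regression SVMs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ordinal regression SVM on $n$ examples can be written with $O(n^2)$ slack variables and $O(n^2)$ constraints, or with a single slack variable and exponentially many constraints. This paper asks how many constraints are needed when $k$ variables are allowed. For classification the exponent is $n/k$. We show that for ordinal regression with balanced ranks it is $n/\sqrt k$, up to a logarithmic factor. This holds for every $k\le n^2$ if the variables are slack variables. Our main result is that it also holds for arbitrary auxiliary variables, coupled by arbitrary linear constraints, for all $k\le(n/\log n)^{2/3}$. The standard counting argument gives only $(n\log n)/k$. The proof turns a small formulation into a compression scheme for random rankings, and it applies to the permutahedron as well.

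**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

**Keywords:** Support Vector Machines (SVM), Ordinal Regression, ROC-Area, Extended Formulations, Lower Bounds

## 1. INTRODUCTION

The same SVM can be described by very different quadratic programs. The conventional Ordinal Regression SVM (OR-SVM) [5] has one slack variable for each pair of examples with different ranks. Joachims [6] showed that one shared slack variable gives the same solution, at the price of exponentially many constraints, and built a fast cutting-plane method on this formulation. The same choice between many slack variables and one arises for structured outputs [7].

The formulations in between are less well understood. One can split the loss into $k$ groups of terms and give each group a slack variable. But auxiliary variables can do much more than bound groups of terms. They can act as thresholds, quantiles, or wires of a sorting network, and such uses make other linear programs dramatically smaller [4, 8]. It is therefore natural to ask how many constraints $k$ variables can save, and whether anything beats grouping.

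In this paper, we answer this question for a polynomial range of $k$. Table 1 summarizes the results. First, for classification a simple count shows that grouping is optimal. Second, for ordinal regression we determine the order of the exponent over all formulations with slack variables. Third, and this is the main contribution, we show that arbitrary auxiliary variables improve this exponent by at most a logarithmic factor for $k\le(n/\log n)^{2/3}$. For example, with $k=\sqrt n$, classification needs $2^{\Theta(\sqrt n)}$ constraints, while optimizing ROC-Area needs $2^{\tilde\Theta(n^{3/4})}$. For larger $k$ our general lower bound is weaker, and we do not know whether it is tight.

**Table 1: Logarithm of the least number of constraints. For ordinal regression, no rank holds more than 90% of the examples.**

| Problem | Variables | Range of $k$ | $\log M$ |
|---|---|---|---|
| Classification | arbitrary | $k\le n$ | $n/k+\log k+O(1)$ |
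| Ordinal regression | slack | $k\le n^2$ | $\Theta\big(\frac n{\sqrt k}\log(2+\frac n{\sqrt k})+\log n\big)$ |
| Ordinal regression | arbitrary | $k\le(n/\log n)^{2/3}$ | $\Omega\big(\frac n{\sqrt k}\big)$ and $O\big(\frac n{\sqrt k}\log n\big)$ |

## 2. SVMS WITH $k$ AUXILIARY VARIABLES

We first define the class of formulations. Logarithms are to base 2, and $(x)_+=\max\{x,0\}$. Given examples $(\mathbf x_i,y_i)$, let $\mathbf f$ be the vector of scores $f_i=\mathbf w^T\mathbf x_i$. We absorb the normalization of the loss into $C$.

**OP 1. (General Formulation)**

$$\min_{\mathbf w,\ \mathbf z\in\mathbb R^k}\ \tfrac12\mathbf w^T\mathbf w+C\big(\mathbf d^T\mathbf z+\ell_0(\mathbf f)\big)$$
$$\text{s.t.}\quad \forall t\in\{1,\dots,M\}:\ \ \mathbf a_t^T\mathbf z+\ell_t(\mathbf f)\ge0$$

Here $\mathbf d,\mathbf a_t\in\mathbb R^k$ and the affine functions $\ell_t$ are arbitrary. An equation counts as two constraints. The formulation *represents* a loss $L$ if, for every $\mathbf f$, the minimum of $\mathbf d^T\mathbf z+\ell_0(\mathbf f)$ over feasible $\mathbf z$ equals $L(\mathbf f)$. It is a *slack formulation* if this objective is $\sum_r z_r$ and every constraint bounds one $z_r$ from below by an affine function of $\mathbf f$.

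Every score vector occurs when the $\mathbf x_i$ are linearly independent. Our lower bounds therefore apply to each such training set, even if the formulation is tailored to it.

We use the following standard consequence of duality, which also underlies Yannakakis's factorization theorem [13].

**Lemma 1.** *Suppose a formulation represents $L$ on a convex set, and $L$ equals an affine function $\ell$ on a subset with nonempty interior. Then there are a set $T$ of at most $k$ constraints and multipliers $\lambda_t>0$ such that, for all $(\mathbf f,\mathbf z)$,*

$$\mathbf d^T\mathbf z+\ell_0(\mathbf f)-\ell(\mathbf f)=\sum_{t\in T}\lambda_t\big(\mathbf a_t^T\mathbf z+\ell_t(\mathbf f)\big).\tag1$$

*They can be chosen so that $T$ determines $\ell$. Hence $L$ has at most $\sum_{j\le k}\binom Mj$ affine pieces.*

**Proof.** Fix an interior point of the subset and take a basic optimal solution $\lambda$ of the dual linear program at that point. Its support $T$ indexes linearly independent vectors $\mathbf a_t$ with $\sum_t\lambda_t\mathbf a_t=\mathbf d$. So $|T|\le k$, and $T$ determines $\lambda$. The affine function $\ell_0-\sum_t\lambda_t\ell_t$ is at most $L$, with equality at the chosen point. It therefore equals $\ell$, which gives (1). □

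We call $T$ a *certificate* for the piece $\ell$.

### 2.1 Classification

The classification loss is $\sum_i(1-y_if_i)_+$. For it, counting certificates already gives the answer.

**Theorem 1.** *For $1\le k\le n$, the least number $M$ of constraints that represent the classification loss with $k$ variables satisfies*

$$\tfrac ke\,2^{n/k}\le M\le k\,2^{\lceil n/k\rceil}.$$

**Proof.** For the upper bound, split the examples into $k$ groups of nearly equal size. Give each group one slack variable and one constraint per subset of the group, as in [6]. For the lower bound, the loss has $2^n$ pieces. Lemma 1 gives first $M\ge n\ge k$ and then $2^n\le(eM/k)^k$. □

### 2.2 Ordinal Regression

With $\mathcal P=\{(i,j):y_i>y_j\}$, the OR-SVM loss is

$$L(\mathbf f)=\sum_{(i,j)\in\mathcal P}(1-f_i+f_j)_+.$$

To group its terms, split the examples into $g=\lfloor\sqrt k\rfloor$ groups of at most $\lceil n/g\rceil$ examples each. For each ordered pair of groups $G,G'$, let $\mathcal C_{GG'}$ be the set of patterns $c_{ij}=\mathbf 1[f_i-f_j<1]$ on $\mathcal P\cap(G\times G')$ that arise from some $\mathbf f$.

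**OP 2. (Grouped Ordinal Regression SVM)**

$$\min_{\mathbf w,\xi}\ \tfrac12\mathbf w^T\mathbf w+C\sum_{G,G'}\xi_{GG'}$$
$$\text{s.t.}\quad\forall G,G'\ \ \forall\mathbf c\in\mathcal C_{GG'}:\ \ \xi_{GG'}\ge\sum_{(i,j)\in\mathcal P\cap(G\times G')}c_{ij}(1-f_i+f_j)$$

**Theorem 2.** *OP2 represents $L$ with at most $k$ slack variables and at most $k\,(2\lceil n/g\rceil)!$ constraints.*

**Proof.** For given $\mathbf f$, the largest right-hand side for $\xi_{GG'}$ is attained by the pattern of $\mathbf f$ itself, and it equals the loss on $G\times G'$. That pattern is determined by the order of the numbers $f_i$ for $i\in G$ and $f_j+1$ for $j\in G'$, with ties broken consistently. □

The exponent of OP2 is of order $(n\log n)/\sqrt k$. Since $L$ has only $2^{O(n\log n)}$ pieces, counting certificates gives a lower bound of order at most $(n\log n)/k+\log k$. The rest of the paper addresses this gap.

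Let $\nu$ be the largest number such that some threshold on the ranks has at least $\nu$ examples on each side. If no rank holds more than 90% of the examples, a threshold next to the median rank shows that $\nu\ge n/20$. Choose a set $A$ of $\nu$ examples below the threshold and a set $B$ of $\nu$ examples above it. Put $V=A\cup B$.

**Lemma 2.** *A formulation of $L$ yields a formulation with the same $k$ and $M$ of*

$$H(\mathbf q)=\sum_{j\in A,\ i\in B}(q_j-q_i)_+\qquad\text{on }[0,1]^V.$$

*For a slack formulation, it expresses $H$, up to an affine function, as a sum of $k$ maxima of affine functions, with $M$ affine functions in total.*

**Proof.** Substitute $f_j=q_j$ on $A$ and $f_i=1+q_i$ on $B$. Give the remaining examples score 0 below the threshold and score 1 above it. The pairs in $B\times A$ contribute $H$. Every other term of $L$ is affine on the cube. □

We identify a set $S\subseteq V$ with its indicator vector, and write $S+u$ and $S-u$ for adding and removing an element. For an ordering $\sigma$ of $V$, let $\Delta_\sigma$ be the simplex spanned by the prefixes of $\sigma$. These simplices cover the cube, and $H$ is affine on each of them. The function $H$ has at least $2^\nu$ pieces, so Lemma 1 always gives $M\ge\nu$.

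The next theorem settles the case of slack variables. Its first step is a known fact about triangle-free graphical zonotopes [11], which we prove directly.

**Theorem 3. (Slack Variables)** *Every slack formulation of $L$ with $k$ variables has*

$$\log M\ge\frac{\nu}{\sqrt{2k}}\,\log\Big(1+\nu\sqrt{2/k}\Big).$$

**Proof.** By Lemma 2, $H$ is an affine function plus $\sum_rH_r$, where each $H_r$ is convex. Since the sum is affine on each $\Delta_\sigma$, so is each $H_r$. For distinct $u,v\notin U$, comparing values at the common midpoint gives

$$H_r(U+u)+H_r(U+v)\ge H_r(U)+H_r(U+u+v).$$

If $u$ and $v$ both lie in $A$ or both lie in $B$, then $H$ satisfies this with equality, and hence so does each $H_r$. The multilinear polynomial that interpolates $H_r$ on the vertices thus has no monomial with two variables from the same side. It follows that

$$H_r=\text{affine}+\sum_{j\in A,\,i\in B}W^r_{ji}(q_j-q_i)_+,\qquad W^r_{ji}\ge0,\qquad\sum_rW^r_{ji}=1.$$

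This holds first on the vertices and then on every simplex.

For some $r$, the positive weights form a graph with $m'\ge\nu^2/k$ edges. Each acyclic orientation of this graph gives a different affine piece of $H_r$, and so needs its own constraint.

Every subgraph has a vertex of degree at most $D=\sqrt{2m'}$. We can therefore order the vertices so that vertex $v$ has $d_v\le D$ earlier neighbors. Any acyclic orientation of the earlier vertices extends to $v$ in at least $d_v+1$ ways, by inserting $v$ into a linear extension. Concavity of the logarithm now gives

$$M\ge\prod_v(d_v+1)\ge(D+1)^{m'/D}.\qquad\square$$

Theorems 2 and 3, together with $M\ge\nu$, give the second row of Table 1.

## 3. LOWER BOUND FOR ARBITRARY VARIABLES

The proof of Theorem 3 fails for OP1 in general, since a variable need not correspond to any part of the loss. We argue about individual constraints instead.

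The idea is as follows. A constraint that is tight for a random ordering is sensitive to only $O(\log M)$ examples. A fixed set of that size contains about $(\log M)^2/\nu$ pairs of neighbors in the ordering, so $k$ such sets should account for all neighboring pairs only if $\log M\gtrsim\nu/\sqrt k$. There are two difficulties. A certificate may choose its sets after seeing the ordering, and a constraint may detect a swap without being sensitive to both examples. We show that, in dimension $k$, either possibility carries little information.

We work with any convex function $F$ on $[0,1]^V$ that is affine on every $\Delta_\sigma$ and satisfies

$$F(U+i)+F(U+j)>F(U)+F(U+i+j)\qquad\text{for }j\in A,\ i\in B,\ U\subseteq V\setminus\{i,j\}.\tag2$$

For $F=H$, the two sides differ by exactly 1.

### 3.1 Constraints that are Tight for a Random Ordering

Fix a formulation of $F$. For each $S\subseteq V$, fix an optimal vector $\mathbf z(S)$ and put

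$$g_t(S)=\mathbf a_t^T\mathbf z(S)+\ell_t(S)\ge0.$$

Call $t$ *tight* for $\sigma$ if $g_t$ vanishes on all prefixes of $\sigma$. Let $\ell_\sigma$ be the piece of $F$ on $\Delta_\sigma$, and fix a certificate $T(\sigma)$ for it. By (1),

$$F(S)-\ell_\sigma(S)=\sum_{t\in T(\sigma)}\lambda_t\,g_t(S).\tag3$$

In particular, every member of $T(\sigma)$ is tight for $\sigma$.

We draw $\sigma$ as a sequence of $\nu$ *pairs*. Order $A$ and $B$ uniformly at random, and let the $\tau$-th pair consist of the $\tau$-th element of each. An independent fair bit, the *sign* of the pair, decides which of its two elements comes first. Let $S_\tau$ be the union of the first $\tau$ pairs.

Consider a pair $\{u,v\}$ that is preceded by the set $U$. We say that $t$ *separates* this pair if $g_t(U+u)>0$ or $g_t(U+v)>0$. If $u$ comes first, then (2) gives $F(U+v)>\ell_\sigma(U+v)$. By (3), we obtain:

$$\text{every pair is separated by some }t\in T(\sigma).\tag4$$

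The same inequality shows that, for a fixed sequence of pairs, the $2^\nu$ choices of signs give different pieces. So again $M\ge\nu$.

Assume for now that $\nu=3\mu$. Call the pairs $\mu+1,\dots,2\mu$ the *middle pairs*, and their elements the *middle elements*. The remaining pairs are *outer*. For $0\le\tau<\mu$, define

$$K_t^\tau=\{u\text{ a middle element}:\ g_t(S_\tau+u)+g_t(S_{\nu-\tau}-u)>0\}.$$

Put $\Lambda=\log M+6$.

**Lemma 3.** *With probability at least $0.97$, every constraint $t$ that is tight for $\sigma$ separates at most $\Lambda$ middle pairs and satisfies*

$$\frac1\mu\sum_{\tau<\mu}|K_t^\tau|\le12\Lambda.$$

**Proof.** Fix $t$. Which pairs it separates does not depend on the signs, and tightness allows at most one sign for each separated pair. So $t$ is tight and separates more than $\Lambda$ middle pairs with probability at most $2^{-\Lambda}$.

Next, let $p_\tau$ be the fraction of elements $u\notin S_\tau$ with $g_t(S_\tau+u)>0$. Given the first $\tau$ pairs, the next element $u$ of $\sigma$ is uniform on $V\setminus S_\tau$. Let $I_\tau$ indicate that $g_t(S_\tau+u)=0$ for this element. The conditional expectation of $I_\tau e^{p_\tau}$ is $(1-p_\tau)e^{p_\tau}\le1$. Therefore

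$$\mathbb E\prod_{\tau<\mu}I_\tau e^{p_\tau}\le1.$$

If $t$ is tight, then all $I_\tau$ equal 1. By Markov's inequality, $t$ is tight and has $\sum_{\tau<\mu}p_\tau>\Lambda$ with probability at most $e^{-\Lambda}$.

Reading $\sigma$ backwards gives the same bound for the fractions $p'_\tau$ of elements $u\in S_{\nu-\tau}$ with $g_t(S_{\nu-\tau}-u)>0$. Since $|K_t^\tau|\le6\mu(p_\tau+p'_\tau)$, the lemma follows by a union bound. The total failure probability is at most $M(2^{-\Lambda}+2e^{-\Lambda})<0.03$. □

### 3.2 Short Descriptions of Sparse Patterns

We now use the fact that the coefficient vectors $\mathbf a_t$ lie in $\mathbb R^k$. Given $\phi_1,\dots,\phi_m\in\mathbb R^k$, define the *pattern* of $\mathbf a\in\mathbb R^k$ as

$$\operatorname{supp}(\mathbf a)=\{i:\mathbf a^T\phi_i\ne0\}.$$

The following lemma is a version for real zero patterns of the counting bound for linear codes of Khanna, Putterman, and Sudan [10]. Packing disjoint bases, as in its proof, follows Karger's tree-packing argument for small cuts [9].

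**Lemma 4.** *Let $1\le h\le m$ and $b\ge\log(m+1)$ be integers. There are a set $E$ of at most $kh$ indices and a prefix-free binary code for the sets $\operatorname{supp}(\mathbf a)\setminus E$ such that, for every $\mathbf a$, the codeword of $\operatorname{supp}(\mathbf a)\setminus E$ has length at most*

$$2b\,\big(1+|\operatorname{supp}(\mathbf a)|/h\big).$$

**Proof.** For $j=1,\dots,h$ in turn, let $J_j$ index a maximal linearly independent subset of the vectors not chosen so far. Put $E=\bigcup_jJ_j$. For every $j$, each $\phi_i$ with $i\notin E$ lies in the span of the vectors indexed by $J_j$.

Given $\mathbf a$, choose $j$ so that $D=J_j\cap\operatorname{supp}(\mathbf a)$ has at most $|\operatorname{supp}(\mathbf a)|/h$ elements. Let $Z$ be the set of indices $i\notin E$ with $\mathbf a^T\phi_i=0$. Choose a maximal $Z_0\subseteq Z$ whose vectors are independent modulo the span of those indexed by $J_j\setminus D$. Then $|Z_0|\le|D|$, and

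$$Z=\big\{i\notin E:\ \phi_i\in\operatorname{span}\{\phi_l:l\in(J_j\setminus D)\cup Z_0\}\big\}.$$

One inclusion holds by maximality. The other holds because $\mathbf a$ is orthogonal to all the spanning vectors.

Thus $j$, $D$, and $Z_0$ determine $\operatorname{supp}(\mathbf a)\setminus E$. Write down $j$, the size $|D|$, the elements of $D$, and the elements of $Z_0$ padded with zeros to $|D|$ entries. Use $b$ bits per number. This encoding is prefix-free. If a set receives several codewords, keep a shortest one. □

### 3.3 The Square-Root Law

**Theorem 4. (Arbitrary Variables)** *There is an absolute constant $c>0$ with the following property. Let $|A|=|B|=\nu\ge2$, and let $F$ be convex on $[0,1]^V$, affine on every $\Delta_\sigma$, and satisfy (2). Then every formulation of $F$ with $k\ge1$ auxiliary variables and $M$ constraints has*

$$\log M\ \ge\ c\,\min\Big\{\frac{\nu}{\sqrt k},\ \frac{\nu^2}{k^2\log\nu}\Big\}.$$

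**Proof.** Put $\mu=\lfloor\nu/3\rfloor$. If $k>\mu/100$, the minimum is $O(1)$, and the claim follows from $M\ge2$. So assume $k\le\mu/100$. By fixing at most two coordinates of each side to zero, we may also assume $\nu=3\mu$. Put

$$h=\Big\lfloor\frac{\mu}{100k}\Big\rfloor\ge\frac{\mu}{200k},\qquad b=\lceil\log(4\mu+1)\rceil.$$

Draw $\sigma$ as above. List $T(\sigma)$ with exactly $k$ entries, repeating entries if necessary. Sums over $t$ below run over this list. We will encode the $\mu$ signs of the middle pairs.

*Step 1: choosing reference points.* Draw $\tau_1,\tau_2,\tau_3$ uniformly from $\{0,\dots,\mu-1\}$, independently of each other and of $\sigma$. For each $t$, let $r(t)\in\{1,2,3\}$ minimize $|K_t^{\tau_r}|$. Write $K_t$ for the corresponding set and $w_t$ for its size.

Fix a $\sigma$ that satisfies Lemma 3. Markov's inequality and independence give $\Pr[w_t>x]\le(12\Lambda/x)^3$. Integrating this tail gives $\mathbb E\,w_t^2\le3(12\Lambda)^2$. Hence, with conditional probability at least $0.9$,

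$$\sum_tw_t^2\le4320\,k\Lambda^2\qquad\text{and}\qquad\sum_tw_t\le66\,k\Lambda.\tag5$$

The second inequality follows from the first by Cauchy–Schwarz.

*Step 2: few pairs lie inside any $K_t$.* For $u\notin S$, put $\delta_u(S)=\mathbf z(S+u)-\mathbf z(S)$. Then

$$g_t(S+u)-g_t(S)=\mathbf a_t^T\delta_u(S)+\ell_{t,u},\tag6$$

where $\ell_{t,u}$ is the coefficient of $q_u$ in $\ell_t$. For each $r$ and each middle element $u$, define

$$\kappa_u^r=\delta_u(S_{\tau_r})-\delta_u(S_{\nu-\tau_r}-u).$$

When we apply (6) to both terms, $\ell_{t,u}$ cancels. For tight $t$ this gives

$$\mathbf a_t^T\kappa_u^r=g_t(S_{\tau_r}+u)+g_t(S_{\nu-\tau_r}-u).$$

So $K_t^{\tau_r}$ is the pattern of $\mathbf a_t$ with respect to the $2\mu$ vectors $\kappa_u^r$. Apply Lemma 4 to these vectors for each $r$. This gives sets $E_r$ of at most $\mu/100$ elements and three prefix-free codes.

These sets and codes depend only on the outer pairs and on the $\tau_r$. Given that information, the middle pairs form a uniformly random perfect matching between $\mu$ elements of $A$ and $\mu$ elements of $B$.

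For a fixed set $K$ of middle elements, let $Y(K)$ count the pairs contained in $K$. With $n_A=|K\cap A|$ and $n_B=|K\cap B|$,

$$\mathbb E\,2^{Y(K)}=\sum_j\mathbb E\binom{Y(K)}j\le\sum_j\binom{n_A}j\Big(\frac{n_B}\mu\Big)^j\le e^{n_An_B/\mu}\le2^{|K|^2/\mu}.$$

Let $\operatorname{len}_r(K)$ be the length of the codeword of $K$ in the $r$-th code. By Kraft's inequality,

$$\mathbb E\sum_r\sum_K2^{\,Y(K)-\operatorname{len}_r(K)-|K|^2/\mu}\le3.$$

With probability at least $29/32$, every term of this sum is at most $32$. In that event, every $t$ in the list satisfies

$$Y(K_t\setminus E_{r(t)})\le2b\,(1+w_t/h)+w_t^2/\mu+5.\tag7$$

*Step 3: the other signs can be read from $\mathbf a_t$.* Let $u$ be a middle element, let $v$ be its partner, and let $U$ be the set preceding their pair. Define

$$\alpha_u^r=\delta_u(U)-\delta_u(S_{\tau_r}),\qquad\beta_u^r=\delta_u(U+v)-\delta_u(S_{\tau_r}).$$

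These $4\mu$ vectors depend on the sequence of pairs, but not on the signs.

Let $t$ be in the list, put $r=r(t)$, and suppose $u\notin K_t$. Then $g_t$ vanishes at $S_{\tau_r}$, $S_{\tau_r}+u$, $U$, and $U+u+v$. So (6) gives

$$\mathbf a_t^T\alpha_u^r=g_t(U+u),\qquad\mathbf a_t^T\beta_u^r=-g_t(U+v).\tag8$$

If the first number is nonzero, then $U+u$ is not a prefix, so $v$ comes first. If the second is nonzero, then $u$ comes first. Exactly one of them is nonzero if $t$ separates the pair, and neither is nonzero otherwise.

By Lemma 3, the pattern of $\mathbf a_t$ with respect to these $4\mu$ vectors therefore has at most $2w_t+2\Lambda$ elements. Apply Lemma 4 to these vectors for each $r$, obtaining index sets $E'_r$ of size at most $\mu/100$.

Call a middle pair *exceptional* if one of its elements belongs to some $E_r$ or has a vector indexed by some $E'_r$. There are at most $0.06\mu$ exceptional pairs.

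*Step 4: the encoding.* The decoder knows the formulation, the vectors $\mathbf z(S)$, the outer pairs, the $\tau_r$, and the sequence of middle pairs without their signs. It therefore knows all six codes and the exceptional pairs.

For each of the $k$ entries $t$, we send

1. the index $r(t)$, using two bits;
2. the codeword of $K_t\setminus E_{r(t)}$; and
3. the codeword of the pattern from Step 3, with $E'_{r(t)}$ removed.

We then send the sign of every middle pair that is exceptional or is contained in some $K_t\setminus E_{r(t)}$. The decoder can identify these pairs from what it has already received.

Consider any other middle pair. By (4), some $t$ separates it. At least one of its elements $u$ lies outside $K_t$, and the decoder knows this. By (8), the transmitted pattern then reveals the sign. Also by (8), no element outside its $K_t$ can indicate a wrong sign. So the decoder recovers all $\mu$ signs.

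By Lemma 4, (5), and (7), the length of the message is at most

$$0.06\mu+\sum_t\Big(7+6b+\frac{8bw_t+4b\Lambda}h+\frac{w_t^2}\mu\Big)\ \le\ 0.06\mu+13kb+\frac{532\,kb\Lambda}h+\frac{4320\,k\Lambda^2}\mu.$$

*Step 5: conclusion.* Given the decoder's information, the signs are uniform. The probability that they are the decoding of any message of length at most $\mu/2$ is less than $2^{1-\mu/2}$.

Since $0.03+0.1+3/32+2^{1-\mu/2}<1$, there is an outcome in which all the preceding bounds hold and the message is longer than $\mu/2$. Using $1/h\le200k/\mu$, we get

$$0.44\,\mu\ \le\ 13\,kb+\frac{106400\,k^2b\Lambda}{\mu}+\frac{4320\,k\Lambda^2}{\mu}.$$

One of the three terms on the right is at least $\mu/7$.

- If it is the third, then $\Lambda=\Omega(\mu/\sqrt k)$.
- If it is the second, then $\Lambda=\Omega(\mu^2/(k^2b))$.
- If it is the first, then $\mu^2/(k^2b)=O(b)=O(\log M)$, because $M\ge\nu$.

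Finally, $\Lambda\le2\log M$ because $M\ge\nu\ge300$. The claim follows in each case. □

Combining this with Lemma 2 and Theorem 2 gives the main result.

**Theorem 5. (Size of Ordinal Regression SVMs)** *Suppose no rank holds more than 90% of the $n$ examples, and let $1\le k\le(n/\log n)^{2/3}$. The least number $M$ of constraints in any formulation of the OR-SVM loss with $k$ auxiliary variables satisfies*

$$2^{\Omega(n/\sqrt k)}\ \le\ M\ \le\ 2^{O((n/\sqrt k)\log n)}.$$

*This holds for every number of ranks, including two.*

**Proof.** We have $\nu\ge n/20$. In the stated range, $k^{3/2}\le n/\log n$, so both terms of the minimum in Theorem 4 are $\Omega(n/\sqrt k)$. The upper bound is attained by OP2. □

The closest earlier work concerns extended formulations. Goemans [4] showed that the permutahedron needs $\Theta(n\log n)$ inequalities when the number of variables is unrestricted. His lower bound counts faces, and his upper bound uses sorting networks. Kaibel and Pashkovich [8] generalized the construction. Gillis and Glineur [3] refined face counting by taking dimension into account, and Lemma 1 is a bound of this kind.

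Methods based only on the nonnegative rank of a slack matrix [13] do not depend on $k$. One of them, hyperplane separation, is known to be weak for graphical zonotopes [2]. We know of no earlier lower bound for the OR-SVM or the permutahedron that improves on counting as a function of $k$. Theorem 4 does so throughout $\log^2n\ll k\ll n/\log^2n$.

## 4. DISCUSSION

### 4.1 Is the Law Specific to the OR-SVM?

No. Theorem 4 uses only the simplices $\Delta_\sigma$ and inequality (2). It therefore covers the OR-SVM with arbitrary positive costs on the pairs, and the Lovász extension of every strictly submodular function. It also has the following geometric consequence.

**Corollary 1.** *Let $n\ge4$ and $1\le k\le(n/\log n)^{2/3}$. If a polytope $Q\subset\mathbb R^n\times\mathbb R^k$ meets $\mathbb R^n\times\{0\}$ in the permutahedron, then $Q$ has $2^{\Omega(n/\sqrt k)}$ vertices.*

**Proof.** Let $(\mathbf p_t,\mathbf a_t)$ be the vertices of $Q$. By duality, the support function of the permutahedron is

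$$\min_{\mathbf z}\max_t\,(\mathbf p_t^T\mathbf q+\mathbf a_t^T\mathbf z).$$

This is a formulation with $k+1$ variables and one constraint per vertex. The support function equals $\frac12\sum_{i<j}|q_i-q_j|$ plus a linear term. Split the coordinates into two halves, fixing one coordinate to zero if $n$ is odd, and apply Theorem 4. □

### 4.2 Can the Restriction on $k$ be Dropped?

For the class of functions in Theorem 4, the square-root law cannot extend to $k$ of the order of the number of coordinates. The energy-distance inequality [12] gives

$$\sum_{i,j}|q_i-q_j|=\min_{z_1\le\dots\le z_n}\Big(2\sum_{i,j}|q_i-z_j|-\sum_{i,j}|z_i-z_j|\Big).$$

Indeed, the expression being minimized exceeds the left side by

$$2\int\big(\#\{i:q_i>\theta\}-\#\{j:z_j>\theta\}\big)^2d\theta,$$

which vanishes when $\mathbf z$ is the sorted version of $\mathbf q$. For sorted $\mathbf z$, the last sum in the minimization is linear, and each $\sum_j|q_i-z_j|$ is a maximum of $n+1$ linear functions. So $2n$ variables and $O(n^2)$ constraints represent this function.

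Auxiliary variables can thus be far more powerful than grouping. Theorem 4 shows that this power is unavailable below $k\approx n^{2/3}$.

### 4.3 What does the Bound Say about Training Time?

The bound concerns the number of constraints in an exact formulation. It rules out writing the OR-SVM as a quadratic program of the form OP1 with few extra variables and a moderate number of constraints. It does not limit methods that generate constraints on demand. A most violated constraint of the one-slack formulation can be found in $O(n\log n)$ time from the scores [1], and only a small working set is needed for fixed precision [6].

## 5. CONCLUSIONS

We studied the formulations that lie between the conventional SVM and its one-slack form. With $k$ variables, the logarithm of the number of constraints falls like $1/k$ for classification, but only like $1/\sqrt k$ for ordinal regression. Among slack formulations, grouping attains the optimal exponent up to a constant factor for all $k\le n^2$. Among all formulations, it is optimal up to a logarithmic factor in the exponent for $k\le(n/\log n)^{2/3}$.

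Two questions remain open. One is the logarithmic gap in Theorem 5. The other is the range from $k\approx n^{2/3}$ to $k\approx n$. There our lower bound on $\log M$ is of order $n^2/(k^2\log n)$, while grouping gives $(n\log n)/\sqrt k$. In particular, we do not know whether the number of constraints falls gradually over this range or collapses near $k=n$.

## 6. REFERENCES

[1] A. Airola, T. Pahikkala, and T. Salakoski. Training linear ranking SVMs in linearithmic time using red-black trees. arXiv:1005.0928, 2010.

[2] M. Brugger. Limitations of the hyperplane separation technique for bounding the extension complexity of polytopes. arXiv:1911.01541, 2019.

[3] N. Gillis and F. Glineur. On the geometric interpretation of the nonnegative rank. *Linear Algebra and its Applications*, 437:2685–2712, 2012.

[4] M. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11, 2015.

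[5] R. Herbrich, T. Graepel, and K. Obermayer. Large margin rank boundaries for ordinal regression. In *Advances in Large Margin Classifiers*, pages 115–132. MIT Press, 2000.

[6] T. Joachims. Training linear SVMs in linear time. In *ACM Conference on Knowledge Discovery and Data Mining (KDD)*, 2006.

[7] T. Joachims, T. Finley, and C.-N. Yu. Cutting-plane training of structural SVMs. *Machine Learning*, 77:27–59, 2009.

[8] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *Integer Programming and Combinatorial Optimization (IPCO)*, 2011.

[9] D. Karger. Minimum cuts in near-linear time. *Journal of the ACM*, 47:46–76, 2000.

[10] S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. In *ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 2024.

[11] A. Padrol, V. Pilaud, and G. Poullot. Deformed graphical zonotopes. Preprint, 2021.

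[12] G. Székely and M. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143:1249–1272, 2013.

[13] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
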